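# Dynamic Assortment Optimization for Reusable Products from a Constant Number of Sample Paths

Claude

*Autonomous unpublished manuscript*

We study dynamic assortment and pricing decisions for reusable products when the arrival distributions are unknown. Customer types are independent across periods, and each period has its own finitely supported distribution. A type is observed on arrival and specifies a substitutable choice model, the fees, and a usage duration distribution for each product. The firm knows the arrival distributions only through independent sample paths of types. When the distributions are known, Rusmevichientong, Sumida and Topaloglu (2020) obtain half of the optimal expected revenue. We show that $O(\epsilon^{-6})$ sample paths suffice to obtain, in expectation, a $\frac12-\epsilon$ fraction of the fluid upper bound. This number does not depend on the number of products, the length of the horizon, the number of types, the range of the fees, or the usage durations. No finite number of sample paths can guarantee more than one half on all instances, even relative to the optimal policy. If every product has at least $C_{\min}$ units, then two sample paths give a $1-O(C_{\min}^{-1/6})$ fraction. Our policies run in polynomial time given an oracle for the static assortment problem. The same proof gives a $(\frac12-\epsilon)$-competitive online allocation rule for independent buyers with fractionally subadditive valuations from $O(\epsilon^{-6})$ samples per buyer.

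*Key words*: dynamic assortment optimization, reusable products, sample complexity, prophet inequalities

## 1. Introduction

Performance guarantees in revenue management usually take the demand distribution as given. When demand is non-stationary, this means one distribution for every period of the selling horizon. A firm that rents out parking spaces, garments or computing capacity observes each period only once per day or season. Moreover, if its offers are personalized, then most of tomorrow's customer types have never appeared in its records. Such a firm cannot estimate its arrival probabilities accurately. It is therefore natural to ask which guarantees survive when the distributions are replaced with a short history.

In this paper, we answer this question for the model of Rusmevichientong et al. (2020). Each arriving customer chooses from an offered assortment, keeps the chosen unit for a random duration, and then returns it. Those authors give a half-approximate policy for general choice models, non-stationary fees and arbitrary usage durations. They point out that their policy draws on all of the problem data, in contrast with inventory balancing, and their parking study has twenty days of records. We show that the guarantee needs very little information about arrivals. A number of sample paths that depends only on $\epsilon$ is enough to come within $\epsilon$ of one half.

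Two features make this difficult. First, much of the revenue may come from customers who are too rare to appear in the history. Second, with a fixed number of sample paths and many products and periods, some demands are badly underestimated, and an optimizer is drawn to exactly those products and periods. Making all of the estimates accurate at once would take a history that grows with the problem.

**Main Contributions:** Our main result is Theorem 2.3. It gives a $\frac12-\epsilon$ fraction of the fluid upper bound from $O(\epsilon^{-6})$ sample paths, and a near-optimal policy from two sample paths when inventories are large. Proposition 2.4 shows that one half cannot be improved with any finite amount of data. The absolute constants in our bounds are large, and we have not tried to reduce them.

The core of the proof is that the fluid linear program can be learned to any accuracy from a number of sample paths that is independent of its size. In Section 3, we insert the arriving customer into the historical data and solve a regularized sample problem. The resulting plan may overload some products, but we show that the overload can be removed at a small cost. We split the rental probabilities into layers by magnitude and resample a different fraction of the data for each layer. We also prove a bound on the sampling error that holds uniformly over all time-varying prices for capacity and does not involve the length of the horizon.

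In Section 4, we learn how to remove the overload. In Section 5, we convert the plan into policies that never offer a product without on-hand inventory. In Section 6, we discuss running times and extend the result to combinatorial allocation. To our knowledge, a sample requirement that depends only on $\epsilon$ is new for the ratio $\frac12-\epsilon$ even in edge-weighted online bipartite matching with non-reusable resources.

**Literature Review:** With known distributions, Dickerson et al. (2021) obtain a $\frac12-\epsilon$ fraction of the fluid bound for matching with reusable resources. Feng et al. (2024) treat assortments and obtain $\max\{\frac12,\,1-O(\sqrt{\log C_{\min}/C_{\min}})\}$. Our two policies recover these guarantees from samples, up to $\epsilon$. Aminian et al. (2026) give sharper guarantees under known Poisson arrivals. Gong et al. (2022) and Goyal et al. (2020) need no arrival data, but the revenue and usage duration of a product cannot depend on the customer. When they can, guarantees without data deteriorate with the ranges of these quantities (Chen et al. 2026). Zhang and Cheung (2023) learn a stationary arrival distribution when capacities are large.

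Prophet inequalities from samples, initiated by Azar et al. (2014), concern non-reusable items. For a single item, Rubinstein et al. (2020) obtain one half from one sample, and Cristi and Ziliotto (2024) approach the optimal ratios of other variants with a constant number of samples. The closest work with many items is Dütting et al. (2024). For fractionally subadditive valuations, they obtain a small constant ratio from one sample and $\frac12-\epsilon$ from polynomially many. Their second result is a truthful mechanism, whereas we do not address incentives. Chawla and Dang (2026) use free disposal to reduce the single-sample combinatorial problem to single-item problems. Ghuge et al. (2025) obtain $1-\epsilon$ from one sample for general packing problems, with capacities that grow polylogarithmically in the size of the problem.

Several of our tools come from earlier work. Stability through regularization goes back to Bousquet and Elisseeff (2002). Section 4 re-solves a linear program in a random order, as in Kesselheim et al. (2018), and combines a forward and a backward martingale, as in Aden-Ali et al. (2023). Section 5 uses the attenuation idea of Alaei (2014) and Dickerson et al. (2021), the device of directing a customer to a random unit from Rusmevichientong et al. (2020), and the scaling argument of Feng et al. (2024). The main new argument is in Section 3.

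**Organization:** Section 2 gives the model and the main result. Sections 3 and 4 learn a solution to the fluid linear program. Section 5 constructs the policies, Section 6 gives extensions, and Section 7 concludes.

## 2. Problem Formulation

We first describe the model and the information available to the firm. We then give the benchmark and state the main result.

**Problem Data:** The products are $\mathcal N=\{1,\ldots,n\}$ and the periods are $\mathcal T=\{1,\ldots,T\}$. Product $i$ has $C_i\ge1$ units, all initially on hand, and $C_{\min}=\min_iC_i$. At period $t$, a customer of type $\theta^t$ arrives. The types are independent, and $\theta^t$ has distribution $\mathcal D^t$. We take the supports to be finite, but none of our bounds depends on their sizes. The firm observes the type before it makes an offer. A type $\theta$ specifies its arrival period $t(\theta)$ and the following data.

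- It specifies a finite set $E_i^\theta$ of *fares* for each product $i$, where a fare is the product at a particular price level. Fare $e$ has revenue $r_e>0$, which is the upfront fee plus the expected rent collected within the horizon. A type with no fares represents a period without a customer.
- It specifies a nonempty collection $\mathcal F^\theta$ of feasible assortments of fares. If $S$ is offered, then the customer rents one unit at fare $e\in S$ with probability $\phi_e^\theta(S)$, and she leaves with the remaining probability. We set $\phi_e^\theta(S)=0$ for $e\notin S$.
- It specifies a usage duration distribution on $\{1,2,\ldots,\infty\}$ for each product, common to all fares of that product. We let $g_i^\theta(\tau)$ be the probability that a unit of product $i$ rented by this customer is in use at period $\tau$.

Given the type and the assortment, the choice and the duration are drawn independently of each other and of everything else. The function $g_i^\theta$ is zero before $t(\theta)$, equals one at $t(\theta)$, and is nonincreasing afterwards. We call any function of this form an *occupancy function*. This formulation contains the models with customer types and with discrete prices in Sections 5.1 and 5.2 of Rusmevichientong et al. (2020). We use their assumption on choices.

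**Assumption 2.1 (Substitutable Choices)** *For each type $\theta$, if $S\in\mathcal F^\theta$ and $A\subseteq S$, then $A\in\mathcal F^\theta$ and $\phi_e^\theta(A)\ge\phi_e^\theta(S)$ for all $e\in A$.*

Let $\mathcal P^\theta$ be the convex hull of the vectors $\{\phi^\theta(S):S\in\mathcal F^\theta\}$. The next lemma appears in Feng et al. (2024) and Goyal et al. (2020). We include its short proof.

**Lemma 2.2 (Implementing Rental Probabilities)** *If $0\le x\le\bar x$ and $\bar x\in\mathcal P^\theta$, then $x\in\mathcal P^\theta$. Moreover, $x$ is the vector of rental probabilities under a random feasible assortment that contains only fares with $x_e>0$.*

*Proof:* Write $\bar x$ as a convex combination of vectors $\phi^\theta(S)$, and multiply coordinate $e$ of each vector by $x_e/\bar x_e$, with $0/0=0$. This reduces the claim to the case $x\le\phi^\theta(S)$. We use induction on the size of the support $A$ of $x$. If $A$ is empty, then we offer nothing. Otherwise, $x\le\phi^\theta(A)$ by Assumption 2.1. We offer $A$ with probability $a=\min_{e\in A}x_e/\phi_e^\theta(A)$. If $a<1$, then with the remaining probability we implement $(x-a\,\phi^\theta(A))/(1-a)$, which lies between $0$ and $\phi^\theta(A)$ and has a smaller support. ∎

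**Historical Data:** The firm does not know the distributions $\mathcal D^t$ or their supports. It has *sample paths*, each of which is a copy of $(\theta^1,\ldots,\theta^T)$. The sample paths are independent of each other and of the actual customers. The expected revenue of a policy includes the expectation over the sample paths.

**Fluid Approximation:** For $x\in\mathcal P^\theta$, let $|x|_i=\sum_{e\in E_i^\theta}x_e\le1$ and $R_i(x)=\sum_{e\in E_i^\theta}r_ex_e$. A *plan* assigns a vector $x(\theta)\in\mathcal P^\theta$ to each type. We define

$$\mathsf{Rev}_i^t(x)=\mathbb E\{R_i(x(\theta^t))\},\qquad \mathsf{Load}_i^\tau(x)=\sum_{t\in\mathcal T}\mathbb E\{g_i^{\theta^t}(\tau)\,|x(\theta^t)|_i\},$$

along with $\mathsf{Rev}_i=\sum_t\mathsf{Rev}_i^t$ and $\mathsf{Rev}=\sum_i\mathsf{Rev}_i$. These expectations are over the actual types only, so they are random variables when the plan is built from data. The fluid linear program is

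$$Z^*=\max_x\big\{\mathsf{Rev}(x):\ \mathsf{Load}_i^\tau(x)\le C_i\ \ \forall\,i\in\mathcal N,\ \tau\in\mathcal T\big\}.\tag{1}$$

The value $Z^*$ bounds the expected revenue of every policy, including one that sees all types in advance. Indeed, the rental probabilities of a policy, conditional on the type of the customer, form a plan whose loads are the expected numbers of units in use. The following theorem is our main result.

**Theorem 2.3 (Performance with Few Sample Paths)** *There is an absolute constant $c$ such that the following hold under Assumption 2.1, for any $\epsilon\in(0,1)$ and any integer $K\ge1$ with $K\,C_{\min}\ge c/\epsilon^6$.*

*(a) There is a policy that uses $4K$ sample paths and has expected revenue at least $(\frac12-\epsilon)\,Z^*$.*

*(b) There is a policy that uses $2K$ sample paths and has expected revenue at least*

$$\Big(1-\frac{1+\sqrt{\ln C_{\min}}}{\sqrt{C_{\min}}}-\epsilon\Big)Z^*.$$

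Since $C_{\min}\ge1$, part (a) never needs more than $4\lceil c/\epsilon^6\rceil$ sample paths. Part (b) with $K=1$ gives a $1-O(C_{\min}^{-1/6})$ fraction from two sample paths. The next proposition shows that the constant in part (a) is the best possible. Cristi and Ziliotto (2024) use a similar rare customer to observe that the optimal policy cannot be learned.

**Proposition 2.4 (One Half Is the Limit)** *For any policy that uses a fixed finite number of sample paths and any $\epsilon>0$, there is an instance with one unit and two periods in which the policy obtains at most a $\frac12+\epsilon$ fraction of the expected revenue of the optimal policy that knows the distributions.*

*Proof:* The usage durations are infinite, and customers accept any offer. The first customer pays $1$. In the first instance, there is no second customer. In the second instance, a customer who pays $q^{-2}$ arrives in period two with probability $q$. Suppose that the policy uses $K$ sample paths, and let $a$ be the probability that it serves the first customer when no sample path contains a second customer.

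The policy obtains a fraction $a$ in the first instance. In the second instance, the optimal revenue is at least $1/q$, whereas the policy obtains at most $1+(1-a+Kq)/q$. The two fractions add up to at most $1+(K+1)q$, and we can take $q$ arbitrarily small. ∎

In the second instance, the policy that is optimal for the empirical distribution obtains a vanishing fraction as $q\to0$. Thus, treating the data as the true distribution gives no guarantee.

In the rest of the paper, we set $\delta=\epsilon/1000$ and $c=1000^6$, so that $KC_i\ge\delta^{-6}$ for all $i$. We split the sample paths into *data sets* of $K$ paths each. The *records* of a data set are indexed by $\mathcal J=\mathcal T\times\{1,\ldots,K\}$. Record $j$ has period $t(j)$ and type $\theta_j\sim\mathcal D^{t(j)}$, and the types of the records are independent.

## 3. Learning a Plan through Regularization

In this section, we use the first data set to construct a plan that dominates a nearly optimal solution of problem (1).

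### 3.1 Specification of the Plan

For $x\in\mathcal P^\theta$ and $v\ge0$, let $F_i(x,v)=\sum_{e\in E_i^\theta}\mathbb 1_{\{r_e>v\}}\,x_e$. This function is linear in $x$ and nonincreasing in $v$. It satisfies $F_i(x,0)=|x|_i$ and $\int_0^\infty F_i(x,v)\,dv=R_i(x)$. Let $\psi(a)=a-\delta a^{3/2}$, so that $(1-\delta)a\le\psi(a)\le a$ on $[0,1]$. For a data set $\boldsymbol\theta=(\theta_j:j\in\mathcal J)$, consider the problem

$$\begin{aligned}\max\quad&\sum_{j\in\mathcal J}\sum_{i\in\mathcal N}\int_0^\infty\psi(F_i(x_j,v))\,dv\\ \text{s.t.}\quad&\sum_{j\in\mathcal J}g_i^{\theta_j}(\tau)\,|x_j|_i\le KC_i\quad\forall\,i,\tau,\qquad x_j\in\mathcal P^{\theta_j}\quad\forall\,j.\end{aligned}\tag{2}$$

Let $(x_j(\boldsymbol\theta):j\in\mathcal J)$ be an optimal solution, selected by a fixed rule, and write $F_{ij}(\boldsymbol\theta,v)=F_i(x_j(\boldsymbol\theta),v)$. To make a decision for a new customer, we let her take the place of a record from the same period. Using $\boldsymbol\theta[j\leftarrow\theta]$ for the data set in which the type of record $j$ is replaced with $\theta$, our plan is

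$$y(\theta)=\frac1K\sum_{j:\,t(j)=t(\theta)}x_j(\boldsymbol\theta[j\leftarrow\theta]).\tag{3}$$

This plan need not be feasible to (1). We measure it by the revenue that remains after the best possible trimming. Let

$$\mathsf{Trim}_i(y)=\max\big\{\mathsf{Rev}_i(z):\ 0\le z\le y,\ \ \mathsf{Load}_i^\tau(z)\le C_i\ \ \forall\,\tau\big\}$$

and $\mathsf{Trim}=\sum_i\mathsf{Trim}_i$. For a price vector $p\in\mathbb R_+^T$, write $\|p\|=\sum_\tau p_\tau$ and $\langle g,p\rangle=\sum_\tau g(\tau)\,p_\tau$. Since $\sum_{e\in E_i^\theta}x_e[r_e-a]^+=\int_a^\infty F_i(x,v)\,dv$ for $a\ge0$, linear programming duality gives

$$\mathsf{Trim}_i(y)=\min_{p\ge0}\Big\{C_i\|p\|+\sum_{t\in\mathcal T}\mathbb E\int_{\langle g_i^{\theta^t},p\rangle}^\infty F_i(y(\theta^t),v)\,dv\Big\}.\tag{4}$$

**Theorem 3.1 (Quality of the Plan)** *The plan in (3) satisfies $\mathbb E\{\mathsf{Rev}(y)\}\ge(1-3\delta)\,Z^*$ and $\mathbb E\{\mathsf{Trim}(y)\}\ge(1-720\delta)\,\mathbb E\{\mathsf{Rev}(y)\}$.*

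We prove the theorem in Section 3.4, after four lemmas. Throughout, we let $V=\mathbb E\sum_{j,i}R_i(x_j(\boldsymbol\theta))$. Replacing a record with a fresh draw does not change the distribution of the data set, so $V=K\,\mathbb E\{\mathsf{Rev}(y)\}$.

### 3.2 Revenue and Stability of the Sample Problem

The first lemma shows that a feasible plan remains nearly feasible on a sample. We state it for a random subset of the records because we use it again in Section 4.

**Lemma 3.2 (Sampling a Feasible Plan)** *Fix a product $i$ and a plan $x$ with $\mathsf{Load}_i^\tau(x)\le C_i$ for all $\tau$. Let $A$ be a uniformly random set of $m$ records, independent of their types, and assume that $W=mC_i/T\ge4/\delta^3$. There are random multipliers $\lambda_j\in[0,1]$ such that*

$$\sum_{j\in A}\lambda_j\,g_i^{\theta_j}(\tau)\,|x(\theta_j)|_i\le W\ \ \forall\,\tau,\qquad\mathbb E\sum_{j\in A}\lambda_jR_i(x(\theta_j))\ge(1-2\delta)\,\frac mT\,\mathsf{Rev}_i(x).$$

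*Proof:* Let $Y(\tau)=(1-\delta)\sum_{j\in A}g_i^{\theta_j}(\tau)|x(\theta_j)|_i$ and $\lambda_j=(1-\delta)\mathbb 1_{\{Y(t(j))\le W\}}$. Fix $\tau$, and let $s\le\tau$ be the last period with $Y(s)\le W$. If there is no such period, then the first sum in the lemma is zero. Otherwise, only records with $t(j)\le s$ contribute to it, and they satisfy $g_i^{\theta_j}(\tau)\le g_i^{\theta_j}(s)$. So, the sum is at most $Y(s)\le W$.

Next, condition on $j\in A$ and on $\theta_j$. Record $j$ adds at most one to $Y(t(j))$. The other records add terms in $[0,1]$ with total mean at most $(1-\delta)W$. These terms have nonpositive covariances, because the types are independent and $A$ is sampled without replacement. Thus, their sum has variance at most $W$. Since $\delta W-1\ge\delta W/2$, Chebyshev's inequality shows that $\lambda_j=0$ with conditional probability at most $4/(\delta^2W)\le\delta$. Each record is in $A$ with probability $m/(KT)$, and the revenue bound follows. ∎

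We now examine how the solution of (2) reacts to resampling. Let $\boldsymbol\theta'$ be an independent copy of $\boldsymbol\theta$. For $B\subseteq\mathcal J$, let $\boldsymbol\theta^B$ agree with $\boldsymbol\theta'$ on $B$ and with $\boldsymbol\theta$ elsewhere. We say that $B$ is a *$\beta$-sample* if it contains each record with probability $\beta$, independently of everything else. In this case, $\boldsymbol\theta^B$ has the same distribution as $\boldsymbol\theta$ and is independent of $B$.

We split probabilities into layers through the functions

$$\chi_\ell(a)=\min\{a,2^{-\ell}\}-\min\{a,2^{-\ell-1}\},\qquad\ell=0,1,\ldots,$$

which are nonnegative and satisfy $\sum_\ell\chi_\ell(a)=a$ for $a\in[0,1]$.

**Lemma 3.3 (Stability of Each Layer)** *If $B$ is a $\beta$-sample, then*

$$\mathbb E\sum_{j\notin B}\sum_{i\in\mathcal N}\int_0^\infty\big|\chi_\ell(F_{ij}(\boldsymbol\theta,v))-\chi_\ell(F_{ij}(\boldsymbol\theta^B,v))\big|\,dv\ \le\ 8\cdot2^{\ell/4}\sqrt{\beta/\delta}\ V.$$

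*Proof:* For $a,b\in[0,1]$, we have

$$\psi(b)+\psi'(b)(a-b)-\psi(a)\ \ge\ \frac\delta2\,(a^{3/4}-b^{3/4})^2.\tag{5}$$

To see this, write $a=s^4$ and $b=w^4$ with $s,w\ge0$. The left side minus the right side equals $\frac\delta2s^3(s-w)^2(s+2w)$.

Let $x^\circ$ solve (2) after the records in $B$ are deleted, with the capacities unchanged, and let $F_{ij}^\circ(v)=F_i(x_j^\circ,v)$. The restriction of $x(\boldsymbol\theta)$ to the remaining records is feasible to this smaller problem. Also, $x^\circ$ extended by zeros is feasible to (2). Therefore, the optimality gap of the restriction is at most $\sum_{j\in B}\sum_iR_i(x_j(\boldsymbol\theta))$, whose expectation is $\beta V$. By (5) and the first order optimality condition at $x^\circ$,

$$\mathbb E\sum_{j\notin B}\sum_i\int_0^\infty\big(F_{ij}(\boldsymbol\theta,v)^{3/4}-F_{ij}^\circ(v)^{3/4}\big)^2dv\le\frac{2\beta V}\delta.$$

The same bound holds for $\boldsymbol\theta^B$ with the same $x^\circ$, since the two data sets agree outside $B$. Hence,

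$$\mathbb E\sum_{j\notin B}\sum_i\int_0^\infty\big(F_{ij}(\boldsymbol\theta,v)^{3/4}-F_{ij}(\boldsymbol\theta^B,v)^{3/4}\big)^2dv\le\frac{8\beta V}\delta.\tag{6}$$

As a function of $a^{3/4}$, the layer $\chi_\ell(a)$ has Lipschitz constant $\frac432^{-\ell/4}$. It also vanishes for $a\le2^{-\ell-1}$. It follows that

$$|\chi_\ell(a)-\chi_\ell(b)|\le\tfrac43\,2^{-\ell/4}\,|a^{3/4}-b^{3/4}|\,\sqrt{2^{\ell+1}(a+b)}.$$

By (6) and the Cauchy–Schwarz inequality, the left side in the lemma is at most $\frac43\,2^{-\ell/4}\sqrt{8\beta V/\delta}\,\sqrt{2^{\ell+2}V}$. The result follows because $16\sqrt2/3\le8$. ∎

### 3.3 A Uniform Bound over Prices

The prices that attain the minimum in (4) depend on the data, so we need a bound on the sampling error that holds for all prices at once. We use the following form of the contraction principle of Ledoux and Talagrand (1991). Below, the $\xi_j$ are independent signs, each equal to $\pm1$ with equal probability.

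**Lemma 3.4 (Contraction)** *Let $H$, $f_j$ and $\tilde f_j$ be finitely many real functions on a common domain, with $|f_j(p)-f_j(p')|\le|\tilde f_j(p)-\tilde f_j(p')|$ for all $j,p,p'$. Then*

$$\mathbb E\sup_p\Big\{H(p)+\sum_j\xi_jf_j(p)\Big\}\le\mathbb E\sup_p\Big\{H(p)+\sum_j\xi_j\tilde f_j(p)\Big\}.$$

*Proof:* We replace one function at a time. Fix all signs other than $\xi_j$ and absorb their terms into $H$. The expectation over $\xi_j$ is $\frac12\sup_{p,p'}\{H(p)+H(p')+|f_j(p)-f_j(p')|\}$, which does not decrease when $f_j$ is replaced with $\tilde f_j$. ∎

The next lemma is where we use the fact that a rental occupies an interval of time. The idea is to move the prices to the periods where rentals begin or end, in amounts that are limited by the revenues of those rentals. The resulting prices lie in a box whose size is proportional to the total revenue, however long the horizon is.

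**Lemma 3.5 (Uniform Sampling Bound)** *Consider finitely many numbers $\rho_j>0$ and occupancy functions $g_j$ with $\sum_jg_j(\tau)\le W$ for all $\tau$. Let $I_j$ be independent Bernoulli variables with mean $\beta$, where $\beta W\ge1$. For any $\gamma>0$,*

$$\mathbb E\sup_{p\ge0}\Big\{\sum_j\Big(1-\frac{I_j}\beta\Big)[\rho_j-\langle g_j,p\rangle]^+-12\gamma W\|p\|\Big\}\ \le\ \frac6{\beta W\gamma^2}\sum_j\rho_j.$$

*Proof:* Let $f_j(p)=\min\{\rho_j,\langle g_j,p\rangle\}$ and $w_j=I_j/\beta$. We have $[\rho_j-\langle g_j,p\rangle]^+=\rho_j-f_j(p)$ and $\mathbb E\{w_j\}=1$. So, the left side equals $\mathbb E\sup_p\{\sum_j(w_j-1)f_j(p)-12\gamma W\|p\|\}$. By Jensen's inequality, this does not decrease if we replace $w_j-1$ with $w_j-w_j'$, where $w_j'$ is an independent copy of $w_j$. These differences are symmetric, so we may multiply them by independent signs. Splitting the supremum in two bounds the left side by

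$$2\,\mathbb E\sup_{p\ge0}\Big\{\sum_j\xi_jw_jf_j(p)-6\gamma W\|p\|\Big\}.\tag{7}$$

First, we pass from occupancy functions to intervals. For $u\in(0,1]$, the set $J_j(u)=\{\tau:g_j(\tau)\ge u\}$ is a nonempty interval of periods. Writing $p(J)=\sum_{\tau\in J}p_\tau$, we have $\langle g_j,p\rangle=\int_0^1p(J_j(u))\,du$. Let $q_j(p,u)=\min\{\rho_j/u,\ p(J_j(u))\}$. We claim that

$$f_j(p)=\min\Big\{\rho_j,\ \int_0^1q_j(p,u)\,du\Big\}.$$

This is immediate if $p(J_j(u))\le\rho_j/u$ for all $u$. If this inequality fails at some $u_0$, then $q_j(p,u)\ge\rho_j/u_0$ for all $u\le u_0$, and both sides equal $\rho_j$.

Let $b(u)=\gamma Wu^{-2/3}$, so that $\int_0^12b(u)\,du=6\gamma W$. Conditional on the $w_j$, Lemma 3.4 lets us replace $f_j(p)$ in (7) with $\int_0^1q_j(p,u)\,du$. Moving the supremum inside the integral, (7) is at most $2\int_0^1G(u)\,du$, where

$$G(u)=\mathbb E\sup_{p\ge0}\Big\{\sum_j\xi_jw_jq_j(p,u)-2b(u)\|p\|\Big\}.$$

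Second, we confine the prices to a box. Fix $u$ and the $w_j$, and write $b=b(u)$. If $J_j(u)=\{s,\ldots,s'\}$, then we call $s-1$ and $s'$ the *endpoints* of $j$. Let $\omega_\tau$ be the sum of $w_j\rho_j/u$ over all $j$ that have $\tau$ as an endpoint. Given $p$, we set $Q_0=0$ and, for $\tau=1,\ldots,T$,

$$p_\tau'=\min\{\omega_\tau/b,\ Q_{\tau-1}+p_\tau\},\qquad Q_\tau=Q_{\tau-1}+p_\tau-p_\tau'.$$

Then $0\le p'\le\omega/b$ and $\|p'\|\le\|p\|$. If $Q$ vanishes at both endpoints of $j$, then $p'(J_j(u))=p(J_j(u))$. If $Q_\tau>0$, then $\omega_\tau=b\,p_\tau'$. Since $q_j$ takes values in $[0,\rho_j/u]$, we obtain

$$\sum_jw_j\,|q_j(p,u)-q_j(p',u)|\le\sum_{\tau:\,Q_\tau>0}\omega_\tau\le b\,\|p\|.$$

Therefore, the supremum in $G(u)$ is at most the supremum of $\sum_j\xi_jw_jq_j(p',u)-b\|p'\|$ over the box $0\le p'\le\omega/b$. This box does not depend on the signs.

Third, we bound the supremum over the box. By Lemma 3.4, we may replace $q_j(p',u)$ with $p'(J_j(u))$, which makes the objective linear. Let $Y_\tau=\sum_{j:\,\tau\in J_j(u)}\xi_jw_j$ and $\sigma_\tau^2=\sum_{j:\,\tau\in J_j(u)}w_j^2$. Using $[a-b]^+\le a^2/(4b)$, we get

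$$G(u)\le\mathbb E\sum_{\tau\in\mathcal T}\frac{\omega_\tau}b\,[Y_\tau-b]^+\le\frac1{4b^2}\,\mathbb E\sum_{\tau\in\mathcal T}\omega_\tau\sigma_\tau^2.$$

At most $W/u$ of the intervals $J_j(u)$ contain any given period. Conditioning on $I_j=1$, we have, for every $j$ and $\tau$,

$$\mathbb E\{w_j\sigma_\tau^2\}\le\frac1{\beta^2}+\frac W{\beta u}\le\frac{2W}{\beta u}.$$

Each $j$ has two endpoints, so

$$G(u)\le\frac1{4b(u)^2}\cdot\frac{4W}{\beta u^2}\sum_j\rho_j=\frac{u^{-2/3}}{\beta W\gamma^2}\sum_j\rho_j.$$

The result follows because $2\int_0^1u^{-2/3}du=6$. ∎

### 3.4 Comparing New Customers with Historical Records

We now combine the lemmas. Roughly speaking, layer $\ell$ is stable when the resampled fraction of the data is well below $2^{-\ell/2}$. A random subset of the records represents this layer accurately when its fraction is well above $2^{-\ell}/(KC_i)$. No single fraction meets both requirements for all layers, but a fraction proportional to $2^{-3\ell/4}$ meets both for layer $\ell$. Resampling appears only in the analysis, so we are free to use a different fraction for each layer.

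**Proof of Theorem 3.1:** Apply Lemma 3.2 to each product, with $m=KT$ and an optimal solution of (1). Scaling the fares of each product by its multipliers gives a feasible solution of (2), by Lemma 2.2. Since $(1-\delta)a\le\psi(a)\le a$, we get $V\ge(1-\delta)(1-2\delta)KZ^*$, which proves the first claim.

For the second claim, let $p_i$ attain the minimum in (4). These prices are functions of $\boldsymbol\theta$. Let $\Pi=\mathbb E\sum_iKC_i\|p_i\|$, and note that $\Pi\le K\,\mathbb E\{\mathsf{Trim}(y)\}\le V$. For any data set $\tilde{\boldsymbol\theta}$, define the surplus of record $j$ in layer $\ell$ as

$$S_j^\ell(\tilde{\boldsymbol\theta})=\sum_{i\in\mathcal N}\int_{\langle g_i^{\tilde\theta_j},\,p_i\rangle}^\infty\chi_\ell(F_{ij}(\tilde{\boldsymbol\theta},v))\,dv,$$

where the prices are always those computed from $\boldsymbol\theta$. Let

$$\mathsf{In}_\ell=\mathbb E\sum_jS_j^\ell(\boldsymbol\theta),\qquad\mathsf{Out}_\ell=\mathbb E\sum_jS_j^\ell(\boldsymbol\theta^{\{j\}}).$$

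By (3) and (4), we have $K\,\mathbb E\{\mathsf{Trim}(y)\}=\Pi+\sum_\ell\mathsf{Out}_\ell$. By the capacity constraints in (2) and $[a]^+\ge a$, we have $\sum_\ell\mathsf{In}_\ell\ge V-\Pi$. Thus,

$$K\,\mathbb E\{\mathsf{Trim}(y)\}\ge V-\sum_{\ell\ge0}(\mathsf{In}_\ell-\mathsf{Out}_\ell).\tag{8}$$

Fix $\ell$. Let $\beta=\delta^32^{-3\ell/4}$ and $\gamma=\delta\,2^{-\ell/12}$, and let $B$ be a $\beta$-sample. Let $\Delta$ be the left side in Lemma 3.3, so that $\Delta\le8\delta\,2^{-\ell/8}V\le8\gamma V$. We move from $\mathsf{Out}_\ell$ to $\mathsf{In}_\ell$ in three steps.

First, $B$ is independent of both data sets, so $\mathsf{Out}_\ell=\frac1\beta\mathbb E\sum_{j\in B}S_j^\ell(\boldsymbol\theta^{\{j\}})$. The distribution of $(\boldsymbol\theta^{\{j\}},\boldsymbol\theta^B)$ given $j\in B$ is the same as that of $(\boldsymbol\theta,\boldsymbol\theta^B)$ given $j\notin B$. In both cases, the two data sets share record $j$, and every other record is resampled with probability $\beta$. We bound the difference between the two surpluses by integrating the absolute difference between the layers over all $v\ge0$, which removes the prices. This gives

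$$\mathsf{Out}_\ell\ge\frac1\beta\,\mathbb E\sum_{j\in B}S_j^\ell(\boldsymbol\theta^B)-\frac\Delta{1-\beta}.\tag{9}$$

Second, condition on $\boldsymbol\theta^B$, which does not change the distribution of $B$. Fix a product $i$. For $\alpha\in(2^{-\ell-1},2^{-\ell}]$, let $\rho_j(\alpha)$ be the length of the interval $\{v\ge0:F_{ij}(\boldsymbol\theta^B,v)\ge\alpha\}$. For any $a\ge0$, we have

$$\int_a^\infty\chi_\ell(F_{ij}(\boldsymbol\theta^B,v))\,dv=\int_{2^{-\ell-1}}^{2^{-\ell}}[\rho_j(\alpha)-a]^+\,d\alpha.$$

If $\rho_j(\alpha)>0$, then $|x_j(\boldsymbol\theta^B)|_i>2^{-\ell-1}$. By the constraints in (2), the occupancy functions of these records add up to at most $W=2^{\ell+1}KC_i$ in every period. Also, $\beta W\ge2\gamma^{-3}$, so the factor on the right side of Lemma 3.5 is at most $3\gamma$. The lemma holds uniformly over the prices, so it applies to $p_i$, even though $p_i$ may depend on $B$ under our conditioning. Integrating over $\alpha$, adding over $i$ and taking expectations, we obtain

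$$\frac1\beta\,\mathbb E\sum_{j\in B}S_j^\ell(\boldsymbol\theta^B)\ge\mathbb E\sum_{j\in\mathcal J}S_j^\ell(\boldsymbol\theta^B)-12\gamma\Pi-3\gamma V.\tag{10}$$

Third, we drop the nonnegative terms with $j\in B$ and use the definition of $\Delta$. Since $B$ is independent of $\boldsymbol\theta$ and $\mathsf{In}_\ell\le V$,

$$\mathbb E\sum_{j\in\mathcal J}S_j^\ell(\boldsymbol\theta^B)\ge\mathbb E\sum_{j\notin B}S_j^\ell(\boldsymbol\theta)-\Delta\ge\mathsf{In}_\ell-\beta V-\Delta.\tag{11}$$

We have $\beta\le\gamma\le\frac12$ and $\Pi\le V$, so (9)–(11) yield $\mathsf{In}_\ell-\mathsf{Out}_\ell\le3\Delta+16\gamma V\le40\,\delta\,2^{-\ell/12}V$. Since $\sum_{\ell\ge0}2^{-\ell/12}\le18$, the second claim follows from (8). ∎

## 4. Trimming the Plan

The trimming in Theorem 3.1 uses the unknown distributions. In this section, we learn it from the second data set. For a plan $x$, let

$$\mathsf{Val}(x)=\sum_{i\in\mathcal N}\sum_{t\in\mathcal T}\mathbb 1_{\{\mathsf{Load}_i^t(x)\le C_i\}}\,\mathsf{Rev}_i^t(x)$$

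be its revenue from the rentals that begin when the product is not overloaded.

### 4.1 Specification of the Trimmed Plan

We hold $y$ fixed and define a plan $z$ one product at a time. If $C_i\ge T$, then product $i$ is never overloaded, and we set $z=y$ on its fares. Otherwise, $KT\ge\delta^{-6}$, and we let $M=\lfloor\delta KT\rfloor\ge\delta KT/2$. For a set $A$ of records, consider the following linear program over the fares of product $i$:

$$\max\Big\{\sum_{j\in A}R_i(z_j):\ \ 0\le z_j\le y(\theta_j)\ \ \forall\,j\in A,\quad\sum_{j\in A}g_i^{\theta_j}(\tau)\,|z_j|_i\le\frac{|A|\,C_i}T\ \ \forall\,\tau\Big\}.\tag{12}$$

We break ties by a fixed rule that depends only on the set $A$ and its types.

List the records of the second data set in a uniformly random order $j_1,\ldots,j_{KT}$, and let $A_m=\{j_1,\ldots,j_m\}$. For $j\notin A_{m-1}$, let $z^m(j,\theta)$ be the vector that (12) assigns to record $j$ when $A=A_{m-1}\cup\{j\}$ and the type of $j$ is set to $\theta$. With $H=KM/(KT-M)$, we define

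$$z(\theta)=\frac1H\sum_{m=1}^M\frac1{KT-m+1}\sum_{j\notin A_{m-1}:\ t(j)=t(\theta)}z^m(j,\theta).\tag{13}$$

The inner sum has at most $K$ terms, so the weights in (13) add up to at most one. Thus, $0\le z\le y$, and $z$ is a plan by Lemma 2.2. Our trimmed plan is $\hat x=z/(1+\delta)$.

**Theorem 4.1 (Learning the Fluid Approximation)** *The plan $\hat x$, which uses $2K$ sample paths, satisfies $\mathbb E\{\mathsf{Val}(\hat x)\}\ge(1-730\delta)\,Z^*$.*

### 4.2 Performance of the Trimmed Plan

The proof rests on the next lemma, which controls one product and one period at a time.

**Lemma 4.2 (Revenue and Load)** *Conditional on $y$, we have $\mathbb E\{\mathsf{Rev}_i(z)\}\ge(1-4\delta)\,\mathsf{Trim}_i(y)$ and $\Pr\{\mathsf{Load}_i^\tau(z)>(1+\delta)C_i\}\le\delta$ for all $i$ and $\tau$.*

*Proof:* Both claims are immediate if $C_i\ge T$, so assume that $C_i<T$. Let $\bar z_m$ be the vector that (12) assigns to $j_m$ when $A=A_m$. Let $X_m=g_i^{\theta_{j_m}}(\tau)\,|\bar z_m|_i\in[0,1]$.

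We use two kinds of information. The forward history $\mathcal H_m$ consists of $j_1,\ldots,j_m$ and their types. The backward history $\mathcal G_m$ consists of the types of all records, together with $j_{m+1},\ldots,j_{KT}$. Given $\mathcal H_{m-1}$, the record $j_m$ is uniform over the unused records and its type is a fresh draw. So, (13) gives

$$H\,\mathsf{Rev}_i(z)=\sum_{m=1}^M\mathbb E\{R_i(\bar z_m)\mid\mathcal H_{m-1}\},\qquad H\,\mathsf{Load}_i^\tau(z)=\sum_{m=1}^M\mathbb E\{X_m\mid\mathcal H_{m-1}\}.\tag{14}$$

Given $\mathcal G_m$, the solution of (12) for $A_m$ is fixed and $j_m$ is uniform over $A_m$. Therefore, $\mathbb E\{X_m\mid\mathcal G_m\}\le C_i/T$, and $\mathbb E\{R_i(\bar z_m)\}$ is $1/m$ times the expected optimal value of (12) for $A_m$.

For the revenue, apply Lemma 3.2 to a plan that attains $\mathsf{Trim}_i(y)$. We get $\mathbb E\{R_i(\bar z_m)\}\ge(1-2\delta)\mathsf{Trim}_i(y)/T$ whenever $m\ge4T/(\delta^3C_i)$. The number of smaller values of $m$ is at most $4\delta^3KT\le8\delta^2M\le\delta M$. Since $H\le M/((1-\delta)T)$, the first claim follows from (14).

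For the load, let $\mu=MC_i/T\ge\delta^{-5}/2$. Let $U=\sum_m\mathbb E\{X_m\mid\mathcal H_{m-1}\}$ and $U'=\sum_m\mathbb E\{X_m\mid\mathcal G_m\}\le\mu$, where the sums run from $1$ to $M$. The difference $\sum_mX_m-U$ is a sum of martingale differences. So is $\sum_mX_m-U'$ when read in decreasing order of $m$, because $\mathcal G_m$ determines $X_{m+1},\ldots,X_M$. Each of the two sums has second moment at most $\sum_m\mathbb E\{X_m^2\}\le\mu$. Hence, $\mathbb E\{(U-U')^2\}\le4\mu$ and

$$\Pr\{U>(1+\delta)\mu\}\le\frac4{\delta^2\mu}\le8\delta^3\le\delta.$$

Since $H\ge M/T$, the second claim follows from (14). ∎

**Proof of Theorem 4.1:** We have $\mathsf{Rev}_i^t(z)\le\mathsf{Rev}_i^t(y)$, and the latter quantity does not depend on the second data set. Thus, the revenue of $z$ cannot concentrate on the events where $z$ is overloaded. By Lemma 4.2,

$$(1+\delta)\,\mathbb E\{\mathsf{Val}(\hat x)\mid y\}\ge(1-4\delta)\,\mathsf{Trim}(y)-\delta\,\mathsf{Rev}(y).$$

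Taking expectations and using Theorem 3.1, we obtain $\mathbb E\{\mathsf{Val}(\hat x)\}\ge(1-726\delta)(1-3\delta)Z^*\ge(1-730\delta)Z^*$. ∎

## 5. Converting the Plan into a Policy

Both of our policies follow a scaled version $x$ of $\hat x$. At each period $t$, before seeing the type, the policy *opens* some of the products that have on-hand inventory. It then takes the vector $x(\theta^t)$, sets the coordinates of all other products to zero, and implements the result through Lemma 2.2. Conditional on the data, if product $i$ is open at period $t$ with probability $\pi_i^t$, then the expected revenue is

$$\sum_{i\in\mathcal N}\sum_{t\in\mathcal T}\pi_i^t\,\mathsf{Rev}_i^t(x).\tag{15}$$

### 5.1 Arbitrary Inventories

Let $x=(1-3\delta)\hat x$. We describe the policy for one product and omit its index from the new notation. Let

$$h_s(t)=\frac1{C_i}\,\mathbb E\{g_i^{\theta^s}(t)\,|x(\theta^s)|_i\},\qquad L_t=\sum_{s\le t}h_s(t)=\frac{\mathsf{Load}_i^t(x)}{C_i}.$$

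From the third data set, we compute

$$\hat L_t=\frac1{KC_i}\sum_{j\in\mathcal J}g_i^{\theta_j}(t)\,|x(\theta_j)|_i,\qquad\kappa_t=\mathbb 1_{\{\hat L_t\le1-2\delta\}}.$$

From the fourth data set, we estimate $\Lambda_t=\sum_{s<t}\kappa_sh_s(t)$ by

$$\hat\Lambda_t=\frac1{KC_i}\sum_{j:\,t(j)<t}\kappa_{t(j)}\,g_i^{\theta_j}(t)\,|x(\theta_j)|_i.$$

Let $a_t=\kappa_t/(2-\min\{1,\hat\Lambda_t\})\in[0,1]$. If $q$ units are on hand at period $t$, then the policy opens the product with probability $a_t\,q/C_i$.

**Proof of Theorem 2.3(a):** We condition on $\hat x$. Given the earlier data sets, $\hat L_t$ and $\hat\Lambda_t$ are unbiased, and each is a sum of independent terms in $[0,\delta^6]$. Their variances are thus at most $\delta^6L_t$. Given all of the data, the expected fraction of units in use at the beginning of period $t$ is $\sum_{s<t}\pi^sh_s(t)$. Therefore,

$$\pi^t=a_t\Big(1-\sum_{s<t}\pi^sh_s(t)\Big).\tag{16}$$

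Let $d_t=|\pi^t-\kappa_t/2|$. We have $d_t\le\frac12$, and $d_t=0$ when $\kappa_t=0$. We show by induction on $t$ that $\mathbb E\{d_t\}\le\delta^2$.

If $L_t>1-\delta$, then $L_t-(1-2\delta)\ge\delta L_t$. By Chebyshev's inequality, $\Pr\{\kappa_t=1\}\le\delta^4/L_t\le2\delta^4$, and the claim holds.

If $L_t\le1-\delta$, then $\Lambda_t\le1$. On the event $\kappa_t=1$, we can write (16) as

$$\pi^t-\frac12=\frac{a_t}2\big(\min\{1,\hat\Lambda_t\}-\Lambda_t\big)-a_t\sum_{s<t}\Big(\pi^s-\frac{\kappa_s}2\Big)h_s(t).$$

So, whatever the value of $\kappa_t$, we have $d_t\le|\hat\Lambda_t-\Lambda_t|+\sum_{s<t}d_sh_s(t)$. Taking expectations gives $\mathbb E\{d_t\}\le\delta^3+(1-\delta)\delta^2=\delta^2$, which completes the induction.

Now suppose that $\mathsf{Load}_i^t(\hat x)\le C_i$. Then $L_t\le1-3\delta$, and Chebyshev's inequality gives $\Pr\{\kappa_t=0\}\le\delta^4$. Hence, $\mathbb E\{\pi^t\}\ge\frac12(1-\delta^4)-\delta^2\ge\frac12-\delta$. By (15) and Theorem 4.1, the expected revenue is at least

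$$\Big(\frac12-\delta\Big)(1-3\delta)(1-730\delta)\,Z^*\ge\Big(\frac12-\epsilon\Big)Z^*.\qquad∎$$

### 5.2 Large Inventories

Let $\eta=\sqrt{\ln C_{\min}/C_{\min}}$ and $x=(1-\eta)\hat x$. The policy opens every product that has on-hand inventory, so it needs no further data.

**Proof of Theorem 2.3(b):** Condition on $\hat x$, and suppose that $\mathsf{Load}_i^t(\hat x)\le C_i$. For $s<t$, let $N_s$ indicate that the customer in period $s$ rents product $i$ and still holds it at period $t$. Given everything about the earlier customers, including their usage durations, $N_s=1$ with probability at most $\mathbb E\{g_i^{\theta^s}(t)|x(\theta^s)|_i\}$. These bounds add up to at most $(1-\eta)C_i$. With $\lambda=-\ln(1-\eta)$, we obtain

$$\Pr\Big\{\sum_{s<t}N_s\ge C_i\Big\}\le\exp\big((e^\lambda-1)(1-\eta)C_i-\lambda C_i\big)\le e^{-\eta^2C_i/2}\le\frac1{\sqrt{C_{\min}}}.$$

Thus, $\pi_i^t\ge1-1/\sqrt{C_{\min}}$. By (15) and Theorem 4.1, the expected revenue is at least $(1-1/\sqrt{C_{\min}})(1-\eta)(1-730\delta)Z^*$, which gives the result. ∎

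## 6. Extensions

We first show that the policies can be computed efficiently when problem (2) is solved approximately. We then allow a customer to receive several products.

### 6.1 Solving the Sample Problem Approximately

Suppose that the data are rational numbers of polynomial encoding length. Suppose also that, for each type, an oracle evaluates the choice probabilities and solves the static assortment problem $\max_{S\in\mathcal F^\theta}\sum_ew_e\phi_e^\theta(S)$ for any nonnegative weights. We count a coin toss with a given probability as one operation.

By the equivalence of optimization and separation (Grötschel et al. 1988), we can separate over $\mathcal P^\theta$ and write any of its rational points as a convex combination of vertices in polynomial time. In particular, Lemma 2.2 is constructive. The ellipsoid method finds a solution of (2) within $\zeta$ of the optimal value in time polynomial in the input size and $\log(1/\zeta)$. We can make this solution exactly feasible by shrinking it slightly, because the feasible region is closed downward.

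Let $\tilde F_{ij}$ correspond to such a solution, and let $\bar r$ be the largest revenue in the data set. By (5), first order optimality, the bound $|a-b|\le\frac43|a^{3/4}-b^{3/4}|$ on $[0,1]$, and the Cauchy–Schwarz inequality,

$$\sum_{j,i}\int_0^\infty|\tilde F_{ij}-F_{ij}|\,dv\le\frac43\sqrt{2\zeta\,nKT\,\bar r/\delta}.$$

If the optimal value of (2) is zero, then we use the zero solution. Otherwise, a polynomial value of $\log(1/\zeta)$ makes the right side at most $\delta$ times the optimal value. By (3) and (4), each of $\mathbb E\{\mathsf{Rev}(y)\}$ and $\mathbb E\{\mathsf{Trim}(y)\}$ then changes by at most $\delta V/K$. The slack between $730\delta$ and $\epsilon=1000\delta$ absorbs this change.

All other steps solve polynomially many explicit linear programs. Therefore, both policies in Theorem 2.3 can be executed with polynomially many operations and oracle calls.

### 6.2 Combinatorial Allocation

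Consider $n$ non-reusable items with one unit each and $T$ buyers. Each buyer reveals her valuation on arrival and immediately receives a set of unallocated items. A valuation is *fractionally subadditive* if it has the form $v(S)=\max_k\sum_{i\in S}v_{ki}$ with $v_{ki}\ge0$. This class contains the unit-demand valuations and the monotone submodular valuations with $v(\varnothing)=0$.

**Corollary 6.1 (Prophet Inequality from Few Samples)** *Suppose that the buyers have independent, finitely supported, fractionally subadditive valuations and arrive in a fixed order. Given $O(\epsilon^{-6})$ samples of each buyer's valuation, there is an online allocation rule whose expected welfare is at least a $\frac12-\epsilon$ fraction of the expected optimal welfare in hindsight.*

*Proof:* Create a fare $(i,k)$ of item $i$ with revenue $v_{ki}$ whenever $v_{ki}>0$, and let the usage durations be infinite. Let $\mathcal P^\theta$ be the convex hull of the indicator vectors of the sets of fares that share the same $k$. This polytope is closed downward and satisfies $|x|_i\le1$. Each of its points is implemented by a random allocation that uses only fares in the support of the point.

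These are the only properties of $\mathcal P^\theta$ used in Sections 3–5. In particular, we never used the fact that a customer rents at most one product. So, the policy in Section 5.1 collects at least $(\frac12-\epsilon)Z^*$ in expected fare revenue, and each buyer's value for her set is at least her fare revenue.

Finally, take an optimal allocation in hindsight, and label the items of each buyer with an index $k$ that attains her value. The expectation of the resulting indicator vector, conditional on her valuation, is a feasible plan. Hence, $Z^*$ is at least the expected optimal welfare. ∎

## 7. Conclusions

When customer types are independent and observable, the half-approximation for reusable products does not require knowledge of the arrival distributions. A number of sample paths that depends only on the desired accuracy is enough to approach it, and no finite number can guarantee more on all instances. The underlying reason is that the fluid linear program can be learned from an amount of data that does not depend on its size.

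Several questions remain open. We do not know the best dependence on $\epsilon$, or whether some fixed number of sample paths gives exactly one half. Our proof uses the fact that all fares of a product consume the same resource with the same usage duration distribution, so it does not cover price-dependent durations or products that combine several resources. Lastly, we assumed that a type reveals its choice model and its usage duration distributions. It would be valuable to know which guarantees remain when the history contains only realized choices and censored durations.
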